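# On the Number of Leading Edges of a Convex Shape in Potential Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex component is placed in a three dimensional potential flow, either in a shroud or in a uniform stream. Its leading edge is the set on which the flow potential attains its minimum over the surface. We ask whether convexity forces this set to be a single point. It is shown that, for every $n$, every convex body can be approximated by smooth, positively curved bodies whose leading edge consists of exactly $n$ nondegenerate stagnation points. For a smooth, positively curved body the approximation holds in $C^1$, and $C^1$ cannot be replaced by any $C^{1,\alpha}$. On a typical convex body, the surface potential has infinitely many strict local minima. As a consequence, the boundary layer friction loss fails to be lower semicontinuous at a dense set of smooth convex shapes, and the Pareto front need not be maximal. We give a modified loss for which maximality is restored.

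## 1. Introduction

The efficiency of a turbine vane is limited by friction in a thin layer of fluid along its surface. This layer starts at the leading edge, where the oncoming flow first meets the component, and thickens downstream; see, e.g., [15]. Simple loss models therefore contain the distance to the leading edge. When the shape is varied, the leading edge moves with it.

Gottschalk and Reese [6] combine such a loss model for a potential flow with a probability of mechanical failure. They prove that Pareto optimal shapes exist and that the Pareto front is maximal, i.e., unchanged when the set of attainable objective values is replaced by its closure. For the loss model, they assume that all admissible shapes share one leading edge. Here we let the flow determine it. A wavy surface can carry several points of attachment [3, 12], so the natural question is whether a smooth, strictly convex component has only one.

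The known cases suggest that it does. In a planar uniform stream without circulation, every smooth profile has exactly two stagnation points, by conformal mapping. The same holds for ellipsoids, on which the potential is the restriction of a linear function [9]. On the faces of an infinitely thin plate, the potential is a linear function plus a multiple of the torsion function of the half Laplacian. Kulczycki [8] proved that this function is concave for convex plates, and Li and Shi [10] recently obtained strict concavity in all dimensions. Hence each face carries at most one stagnation point. We are not aware of a result for general convex bodies.

We show that the answer is negative near every convex body and for every inflow. Any prescribed number of leading edge points can be produced by a $C^1$-small deformation that preserves smoothness and positive curvature (Theorem 5.2). A $C^{1,\alpha}$-small deformation cannot split a nondegenerate leading edge (Proposition 5.3). In the sense of Baire category, the surface potential of most convex bodies has infinitely many strict local minima (Theorem 5.4). It follows that convexity cannot replace the assumption on the leading edge in [6] (Theorem 6.2).

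Phenomena of a similar kind are known for other problems. Domokos, Lángi and Szabó [4] split static equilibria of convex bodies by small truncations, and Zamfirescu [19] found points on infinitely many normals of typical convex surfaces. In these problems the critical points are determined by the local geometry. Miyamoto [13] constructed planar convex domains with many boundary maxima of a Neumann eigenfunction. The break-up of a stagnation line under a given perturbation of the flow is studied in [14].

In our case, the perturbation of the flow has to come from a convex change of the body. We obtain it from the flow around a wedge whose stagnation line lies on one face. Far along the edge, removing material on the two sides of this line has opposite effects, and this allows a convex perturbation to bend the potential downwards along the line. The estimates use the iteration of Campanato [2] in the large scale form of Avellaneda and Lin [1]. The general position arguments follow the method described by Henry [7].

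The paper is organised as follows. Section 2 introduces the flow and the loss functional, and Section 3 treats small smooth variations of the shape. In Section 4, we analyse the wedge. Section 5 contains the construction of shapes with many leading edges, and Section 6 the consequences for Pareto optimality. Section 7 gives a summary and an outlook. Standard results are collected in Appendix A.

## 2. A Convex Component in a Potential Flow

### 2.1. Potential Flow Equation

The shroud $D\subset\mathbb R^3$ is a bounded, connected, open Lipschitz set. Let $\mathcal K$ be the set of compact convex sets $\Omega\subset D$ with interior points, equipped with the Hausdorff distance. We write $\Gamma=\partial\Omega$ and $G=D\setminus\Omega$. Given a nonzero flux $g\in L^2(\partial D)$ of mean zero, the flow potential is the weak solution of
$$
\Delta\phi=0\ \text{ in }G,\qquad \partial_n\phi=0\ \text{ on }\Gamma,\qquad \partial_n\phi=g\ \text{ on }\partial D. \tag{2.1}
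$$
We also admit the *uniform stream*. In that case $D=\mathbb R^3$, and the last condition is replaced by $\nabla\phi-v_\infty\in L^2(G)$ with $v_\infty\neq0$. In both cases, $\phi$ is nonconstant and unique up to an additive constant.

Taking an interior point of $\Omega$ as the origin, we describe $\Omega$ and all nearby shapes by their radial functions $\rho$ on $S^2$, and we identify $\Gamma$ with $S^2$. The *surface potential* is $f_\Omega(\omega)=\phi(\rho(\omega)\omega)$. Closeness of shapes in $C^{k,\alpha}$ refers to $\rho$. A shape is *regular* if $\Gamma$ is of class $C^\infty$ and has positive Gauss curvature. Regular shapes are dense in $\mathcal K$ [16].

Throughout, an equation $\operatorname{div}F=0$ is understood weakly and includes the condition $F\cdot n=0$ on the boundary of the fluid domain.

**Lemma 2.1.** *(i) Let $T$ be a bi-Lipschitz map of $G$ onto the fluid domain of another shape, with potential $\tilde\phi$, and let $T$ be the identity outside a compact subset of $D$. Put $A=|\det DT|\,DT^{-1}DT^{-\top}$ and $w=\tilde\phi\circ T-\phi$. Then*
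$$
\|\nabla w\|_{L^2}\le C\|(A-I)\nabla\phi\|_{L^2},\qquad \operatorname{osc}_\Gamma w\le C\|(A-I)\nabla\phi\|_{L^4}.
$$
*The constant depends on $T$ only through the compact set and the bi-Lipschitz bounds.*

*(ii) If $\Omega_j\to\Omega$ in $\mathcal K$, then $\operatorname{osc}(f_{\Omega_j}-f_\Omega)\to0$.*

*Proof.* We have $\operatorname{div}(A\nabla w+(A-I)\nabla\phi)=0$. Testing with $w$ gives the first estimate. The second follows from Poincaré's inequality and Lemma A.1.

In (ii), convexity implies that the $\rho_j$ are uniformly Lipschitz and that $\nabla\rho_j\to\nabla\rho$ almost everywhere. Let $\chi\in C_c^\infty(D\setminus\{0\})$ equal one near $\Gamma$, and put
$$T_j(X)=X+\chi(X)\,(\rho_j/\rho-1)(X/|X|)\,X.$$
For large $j$ these maps are uniformly bi-Lipschitz, and $DT_j\to I$ almost everywhere. Thus $\|\nabla w_j\|_{L^2}\to0$ by dominated convergence. The functions $\phi_j\circ T_j$ are equicontinuous near $\Gamma$ by Lemma A.1, and the assertion follows. ∎

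### 2.2. Leading Edge and Friction Loss

On a smooth shape, the stagnation points are the critical points of $f_\Omega$. Since the potential increases along streamlines, the first equipotential surface to reach the component touches it where $f_\Omega$ is smallest.

**Definition 2.2 (Leading Edge).** The *leading edge* $\mathrm{LE}(\Omega)$ is the set of global minimizers of $f_\Omega$. A local minimizer with positive definite Hessian is called a *node*.

Let the origin be a node, and let the $z$-axis point along the inner normal of $\Omega$. Differentiating the boundary condition gives $\phi=\phi(0)+Q+O(|X|^3)$, where $X=(x,y,z)$ and
$$
Q=\alpha_1(x^2-z^2)+\alpha_2(y^2-z^2)+\alpha_3xy,\qquad \alpha_1,\alpha_2>0. \tag{2.2}
$$
The fluid arrives along the normal and spreads in all tangential directions. A node is thus a nodal point of attachment in the sense of [12]. Counting all points of attachment would only enlarge the leading edge.

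For a nonempty closed set $S$ of stagnation points, let
$$
J_E(\Omega;S)=\int_{\Gamma\setminus S}\frac{|\nabla\phi|^{5/2}}{\sqrt{\operatorname{dist}_\Gamma(\cdot,S)}}\,dA,\qquad J_E(\Omega)=J_E(\Omega;\mathrm{LE}(\Omega)), \tag{2.3}
$$
where the distance is measured along $\Gamma$. Up to a material constant, this is the friction loss of [6, Subsection 2.3].

## 3. Shapes in General Position

Let $\omega_1,\dots,\omega_m\in S^2$ be distinct, and let $\xi$ be a unit tangent vector at $\omega_1$. For a smooth function $f$ on $S^2$, we collect $3m+2$ numbers in
$$
\Lambda f=\Big(\big(f(\omega_i)-f(\omega_1)\big)_{i\ge2},\ \big(\nabla f(\omega_i)\big)_{i\ge1},\ \nabla^2f(\omega_1)\xi,\ \nabla^3f(\omega_1)(\xi,\xi,\xi)\Big).
$$
By $\dot f_b$ we denote the derivative of the surface potential under the variation $\rho+\tau b$ at $\tau=0$.

**Lemma 3.1.** *Let $\Omega$ be regular, and let $U\subset S^2$ be an open set containing the $\omega_i$. Then $b\mapsto\Lambda\dot f_b$ maps $C_c^\infty(U\setminus\{\omega_1,\dots,\omega_m\})$ onto $\mathbb R^{3m+2}$.*

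*Proof.* Otherwise, a nontrivial linear combination $\Theta$ of the components of $\Lambda$ annihilates all these $\dot f_b$. Let $N_\Theta$ be the result of applying $\Theta$ to the first variable of the Neumann function. By Lemma A.2,
$$\nabla_\Gamma\phi\cdot\nabla_\Gamma N_\Theta=0\quad\text{in }U\setminus\{\omega_1,\dots,\omega_m\}.$$

At one of the points, $\Theta$ is a nonzero differential operator of order $k\le3$. Its principal part is a multiple of $1$, $\partial_\zeta$, $\partial_\xi\partial_\zeta$ or $\partial_\xi^3$, with $\zeta\ne0$. In suitable polar coordinates on $\Gamma$ around this point, Lemma A.2 gives
$$N_\Theta=c\,r^{-k-1}q(\vartheta)+o(r^{-k-1}),\qquad c\neq0,$$
and this expansion may be differentiated. In the four cases, $q$ equals
$$1,\qquad\cos\vartheta,\qquad3\cos2\vartheta+\cos\vartheta_0,\qquad5\cos^3\vartheta-3\cos\vartheta,$$
where $\vartheta_0$ is a constant. In each case $q$ and $q'$ have no common zero. Hence $N_\Theta$ has no critical point in a small punctured closed disc. After a change of sign, it is unbounded from above there.

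Start a gradient curve of $N_\Theta$ at a point where $N_\Theta$ exceeds its maximum on the rim of the disc. The curve cannot reach the rim, and it cannot stay in a compact part of the punctured disc. So it accumulates at the centre. As $\phi$ is constant along each such curve, $\phi$ is constant on a nonempty open subset of $\Gamma$. Since also $\partial_n\phi=0$, unique continuation makes $\phi$ constant in $G$, a contradiction. ∎

**Lemma 3.2.** *Let $U\subset S^2$ be open, and let $(\rho_t)$ be a smooth family of regular shapes, with $t$ in a compact subset of $\mathbb R^k$ and $k\le m$. There are arbitrarily $C^\infty$-small functions $b$, vanishing outside $U$, with the following property. Whenever the surface potential of a shape $\rho_t+b$ has $m$ distinct local minimizers in $U$ with a common value, all of them are nodes.*

*Proof.* Suppose that $\omega_1$ is a degenerate one among such minimizers, and let $\xi$ be a null direction of its Hessian. By minimality, the third derivative in this direction vanishes as well. Hence $\Lambda f=0$.

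Fix a compact set of configurations $(t,\omega_1,\dots,\omega_m,\xi)$. The small $b$ for which $\Lambda f$ has no zero on this set form an open set. They are also dense. Indeed, given $b_0$, Lemma 3.1 and compactness provide finitely many $b_j$ such that, for $b=b_0+\sum\tau_jb_j$, the derivative of $\Lambda f$ in $\tau$ is onto near the compact set and near $\tau=0$. There, the zeros of $\Lambda f$ form a manifold of codimension $3m+2$. The configurations have dimension $k+2m+1<3m+2$, so this manifold projects to a null set of parameters $\tau$.

We exhaust the configurations by countably many compact sets and apply Baire's theorem in the Fréchet space of smooth functions vanishing outside $U$. ∎

**Lemma 3.3.** *Let $\Omega$ be regular, and let $\mathrm{LE}(\Omega)$ consist of nodes $\omega_1,\dots,\omega_m$ in an open set $U$. For some $\epsilon>0$, there is a smooth family of regular shapes $\Omega^t$, with $t=(t_2,\dots,t_m)$, $|t|\le\epsilon$ and $\Omega^0=\Omega$, such that*

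*(i) $\Omega^t$ agrees with $\Omega$ outside $U$ and in a fixed neighbourhood of the $\omega_i$;*

*(ii) the $\omega_i$ are nodes of $\Omega^t$, and $f_{\Omega^t}(\omega_i)-f_{\Omega^t}(\omega_1)=t_i$;*

*(iii) $\mathrm{LE}(\Omega^t)\subset\{\omega_1,\dots,\omega_m\}$.*

*In particular, every nonempty subset of $\mathrm{LE}(\Omega)$ is the leading edge of regular shapes arbitrarily $C^\infty$-close to $\Omega$.*

*Proof.* By Lemma 3.1 and the inverse function theorem, we can prescribe small values of the differences while keeping the gradients at the $\omega_i$ equal to zero. Positive definiteness of the Hessians and (iii) persist under $C^2$-small changes of the surface potential. ∎

## 4. A Model Problem on a Wedge

### 4.1. General Definitions

For $0<\eta<1$, the set $W=\{z<\eta|x|\}$ is the exterior of a convex wedge whose edge is the $y$-axis. Its opening angle is $\pi/\lambda=\pi+2\arctan\eta$, so $\frac12<\lambda<1$. Constants in this section may depend on $\eta$. We use cylindrical coordinates $(s,\theta,y)$, where $\theta=0$ is the face with $x>0$. Let $W_r=W\cap\{|X|<r\}$. Unless stated otherwise, no boundary condition is imposed on the spherical part of $\partial W_r$.

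Separation of variables gives the homogeneous harmonic functions with zero Neumann data,
$$
H_{jk}=\gamma_{jk}\,s^{j\lambda}\cos(j\lambda\theta)\,|X|^k\,C_k^{(j\lambda+1/2)}(y/|X|),\qquad j,k\in\mathbb N_0, \tag{4.1}
$$
of degree $j\lambda+k$. Here $C_k^{(\cdot)}$ are the Gegenbauer polynomials. The factors $\gamma_{jk}>0$ are chosen such that the $H_{jk}$ form an orthonormal basis of $L^2(W\cap S^2)$. Their gradients are orthogonal in each $L^2(W_r)$, and every $H^1$ solution of $\operatorname{div}\nabla w=0$ in $W_r$ has an expansion in them. Apart from the constants, the only degrees below $1+\lambda$ are $\lambda_1=\lambda$, $\lambda_2=1$ and $\lambda_3=2\lambda$. They belong to
$$
P_1=s^\lambda\cos\lambda\theta,\qquad P_2=y,\qquad P_3=s^{2\lambda}\cos2\lambda\theta .
$$
Let $\mathcal P=\operatorname{span}\{1,P_1,P_2,P_3\}$. We set $[F]_r=r^{-1/2}\|F\|_{L^2(W_r)}$ and
$$
c_i(w;r)=\frac{\int_{W_r}\nabla w\cdot\nabla P_i}{\int_{W_r}|\nabla P_i|^2},\qquad
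e(w;r)=\Big[\nabla w-\sum_{i}c_i(w;r)\nabla P_i\Big]_r,\qquad
\Pi w=\sum_ic_i(w;1)P_i .
$$
If $\operatorname{div}\nabla w=0$ in $W_r$, the expansion shows that
$$
c_i(w;r')=c_i(w;r),\qquad e(w;r')\le(r'/r)^{1+\lambda}e(w;r)\qquad\text{for }r'\le r. \tag{4.2}
$$
In particular, a solution on all of $W$ with $[\nabla w]_r=o(r^{1+\lambda})$ belongs to $\mathcal P$. We refer to this as the Liouville property.

### 4.2. Uniform Bounds for Solutions

**Lemma 4.1.** *Let $\operatorname{div}(\nabla w+F)=0$ in $W_R$, and let $[F]_r\le Mr^{2\lambda}$ for $1\le r\le R$. Then, for these $r$,*
$$
\begin{aligned}
e(w;r)&\le(r/R)^{1+\lambda}[\nabla w]_R+CMr^{2\lambda},\\
|c_3(w;r)-c_3(w;1)|&\le CM(1+\log r),\\
[\nabla(w-\Pi w)]_r&\le e(w;r)+CMr^{2\lambda}(1+\log r).
\end{aligned}
$$

*Proof.* Let $w_0$ solve the same equation in $W_r$ and vanish on $|X|=r$. Then $[\nabla w_0]_r\le Mr^{2\lambda}$, and (4.2) applies to $w-w_0$. For $r/2\le r'\le r$ we obtain
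$$
e(w;r')\le(r'/r)^{1+\lambda}e(w;r)+CMr^{2\lambda},\qquad|c_i(w;r')-c_i(w;r)|\le CMr^{2\lambda-\lambda_i}.
$$
We iterate the first inequality downwards from $R$. The errors form a geometric series, because $2\lambda<1+\lambda$. We sum the second inequality over the dyadic scales between $1$ and $r$. This gives $CMr^{2\lambda-\lambda_i}$ for $i=1,2$ and $CM(1+\log r)$ for $i=3$. The last assertion follows from $[\nabla P_i]_r\le Cr^{\lambda_i}$. ∎

**Lemma 4.2.** *Let $[F]_r\le Mr^{2\lambda}$ for all $r\ge1$. Up to a constant, there is exactly one solution of $\operatorname{div}(\nabla\psi+F)=0$ in $W$ with $\Pi\psi=0$ and $[\nabla\psi]_r=O(r^{2\lambda}\log r)$ as $r\to\infty$. If $F=0$ in $W_L$, then $[\nabla\psi]_r\le CMr^{1+\lambda}L^{\lambda-1}$ for $1\le r\le L$.*

*Proof.* Let $w_R$ solve the equation in $W_R$ and vanish on $|X|=R$, so that $[\nabla w_R]_R\le MR^{2\lambda}$. By Lemma 4.1, a subsequence of $w_R-\Pi w_R$ converges weakly in each $H^1(W_r)$, modulo constants. The limit $\psi$ is a solution with the required growth, and $e(\psi;r)\le CMr^{2\lambda}$. Uniqueness follows from the Liouville property. The last estimate follows from (4.2) in $W_L$. ∎

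### 4.3. A Convex Perturbation of the Wedge

The unperturbed flow is $P=P_3-2P_1$. On the face $\theta=0$, it equals $(s^\lambda-1)^2-1$. The line $\{s=1,\ \theta=0\}$ thus consists of minimizers. We measure the bending of a function $w$ along this line by
$$
\ell(w)=w(X_*+e_y)-2w(X_*)+w(X_*-e_y),
$$
where $X_*$ is the point with $s=1$, $\theta=0$, $y=0$. Note that $\ell$ vanishes on $\mathcal P$.

Let $V=V(x,y)$ be smooth and globally Lipschitz. The shear $X\mapsto X+\delta Ve_z$ maps $W$ onto $\{z<\eta|x|+\delta V\}$. It transforms the Neumann problem on that set into $\operatorname{div}(A_\delta\nabla u)=0$ in $W$, where
$$
A_\delta=I+\delta B_V+\delta^2|\nabla V|^2e_z\otimes e_z,\qquad B_V=-e_z\otimes\nabla V-\nabla V\otimes e_z . \tag{4.3}
$$
Let $\psi_V$ be the solution from Lemma 4.2 for $F=B_V\nabla P$. It depends linearly on $V$. By Lemma A.1, it is continuous up to the boundary away from the edge.

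**Lemma 4.3.** *There is a smooth, convex, globally Lipschitz function $V$ with $\ell(\psi_V)<0$.*

*Proof.* We compute the effect of three kinds of perturbations and then combine them.

*Step 1. If $V$ depends only on $x$, then $\ell(\psi_V)=0$.* The equation is invariant under translations in $y$. By the Liouville property, $\psi_V(\cdot+\tau e_y)-\psi_V\in\mathcal P$ for all $\tau$, and hence $\partial_y\psi_V\in\mathcal P$. The quadratic mean of $\partial_y\psi_V$ over $W_r$ is $O(r^{2\lambda-1}\log r)=o(r^\lambda)$. Therefore $\partial_y\psi_V$ is constant.

*Step 2. Let $v$ be smooth and Lipschitz, with $v=0$ on $]-\infty,1]$. For $V=Lv(y/L)$, we have $\ell(\psi_V)\to0$ as $L\to\infty$.* Here $B_V$ is bounded independently of $L$ and vanishes in $W_L$. Lemmas 4.2 and A.1 give $|\ell(\psi_V)|\le CL^{\lambda-1}$.

*Step 3. Compactly supported perturbations.* Let $V\in C_c^\infty(\{x>0,\ y>16\})$. The field
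$$
\nabla(V\partial_zP)+B_V\nabla P=V\nabla\partial_zP-(\nabla V\cdot\nabla P)e_z
$$
is divergence free in the interior of $W$. Its outer normal component on the face $\theta=0$ is $-\sigma$, where
$$\sigma=(1+\eta^2)^{-1/2}\,\partial_s(V\partial_sP),$$
and it vanishes near the other face. Let $w$ be the decaying harmonic function in $W$ with Neumann data $\sigma$. The Liouville property gives $\psi_V-V\partial_zP-w\in\mathcal P$, so $\ell(\psi_V)=\ell(w)$.

If $H$ is one of the functions (4.1) and has degree $d$, let $H^*=|X|^{-2d-1}H$ be its Kelvin transform. Green's identity outside a small ball shows that the coefficient of $H$ in the expansion of $w$ in $W_{16}$ is $(2d+1)^{-1}\int\sigma H^*dA$. Consequently,
$$
\ell(\psi_V)=\iint\sigma Z\,ds\,dy,\qquad Z=\sum_H\frac{\ell(H)}{2d+1}H^* . \tag{4.4}
$$
Lemma A.1 and homogeneity give $|H(X)|\le C(2|X|)^d$. A term of degree $d$ in $Z$ is therefore at most $C8^d|X|^{-d-1}$. There are $O(d^2)$ terms of degree at most $d$. Hence the series converges uniformly for $|X|\ge16$, and the terms with $d>2\lambda+2$ sum to $o(|X|^{-2\lambda-3})$.

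On the line through $X_*$, the function $H_{jk}$ is a polynomial in $y$ of exact degree $k$. Thus $\ell(H_{jk})=0$ for $k\le1$, and $\ell(H_{12})\ne0$. On the face $\theta=0$, for bounded $s$ and $y\to+\infty$,
$$
H^*_{jk}=\gamma'_{jk}\,s^{j\lambda}y^{-2j\lambda-k-1}\big(1+O(y^{-2})\big),\qquad\gamma'_{jk}>0 .
$$
Let $\mu\in C_c^\infty(]0,\infty[)$ be nonnegative. We integrate $Z$ in $s$ against $\partial_s(\mu\,\partial_sP)$. For $j=0$ the main term is independent of $s$ and drops out, which leaves $O(y^{-5})$. Since $\lambda<1$, the term $(j,k)=(1,2)$ dominates. For some $\gamma\ne0$ independent of $\mu$, we obtain
$$
\Phi(y):=\int\partial_s(\mu\,\partial_sP)\,Z\,ds=y^{-2\lambda-3}\Big(\gamma\int\mu\,s^{\lambda-1}\partial_sP\,ds+o(1)\Big).
$$
Now $\partial_sP$ is negative on $]0,1[$ and positive on $]1,\infty[$. By placing the support of $\mu$ in the appropriate interval, we achieve $\Phi(y)<0$ for all $y\ge y_0$, with some $y_0>16$.

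*Step 4. Construction of $V$.* Let $q(y)$ be smooth and convex, zero for $y\le y_0$, and affine with positive slope for large $y$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $]-\infty,2]$ and $\chi=0$ on $[3,\infty[$. Put
$$V_L=\mu\big(x\sqrt{1+\eta^2}\big)\,q(y)\,\chi(y/L).$$
By (4.4), there is $c>0$ such that, for all large $L$,
$$
\ell(\psi_{V_L})=(1+\eta^2)^{-1/2}\int q(y)\chi(y/L)\Phi(y)\,dy\le-c .
$$
Moreover, $\partial_y^2V_L\ge-C_1/L$ for $2L\le y\le3L$, with $C_1$ independent of $L$, and $\partial_y^2V_L\ge0$ elsewhere. Choose a convex $v$ as in Step 2 with $v''\ge C_1$ on $[2,3]$, and set
$$
V=V_L+Lv(y/L)+\varepsilon\sqrt{1+y^2}+M\sqrt{1+x^2}.
$$
We first fix $L$ large and then $\varepsilon>0$ small. By Steps 1 and 2, $\ell(\psi_V)<0$ for every $M$.

Outside the support of $V_L$, the Hessian of $V$ is diagonal and nonnegative. On this compact support, $\partial_y^2V$ has a positive lower bound and $\partial_x\partial_yV$ is bounded, both independently of $M$. Since $\partial_x^2V\to\infty$ uniformly there as $M\to\infty$, the function $V$ is convex for large $M$. ∎

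## 5. Existence of Shapes with Many Leading Edges

### 5.1. Truncation at a Node

We now cut off a small cap around a node with the perturbed wedge. Wherever the wedge is placed, the point corresponding to $X_*$ fails to be a minimizer.

Consider a smooth family of regular shapes $\Omega^t$, $|t|\le\epsilon$, which coincide near a common node. In the coordinates of (2.2), they are locally given by $z\ge h(p)$, where $p=(x,y)$, $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h>0$. If $h$ is modified near $p=0$, we identify the old and the new surface by vertical displacement.

**Lemma 5.1.** *For every sufficiently small $\eta>0$, there are a vector $a_*\in\mathbb R^2$ with $|a_*|\le\frac12$ and a smooth family of functions $h_a$, $a\in\mathbb R^2$, $|a|\le1$, with the following properties. The constant $C$ does not depend on $\eta$.*

*(i) $h_a-h$ is supported in $\{|p|\le C\eta\}$ and has $C^1$ norm at most $C\eta$. Replacing $h$ by $h_a$ turns $\Omega^t$ into a regular shape $\Omega^{t,a}$.*

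*(ii) $\operatorname{osc}(f_{\Omega^{t,a}}-f_{\Omega^t})\le C\eta^{11/4}$.*

*(iii) The surface point above $\eta(a+a_*)$ does not belong to $\mathrm{LE}(\Omega^{t,a})$.*

*Proof. Step 1. The effect of a small modification.* Let $\tilde h-h$ be supported in $\{|p|\le C\eta\}$, with Lipschitz constant at most $C\eta$, and let $\tilde\phi$ be the corresponding potential. With a cut-off function $\chi$ equal to one near zero, put
$$T(p,z)=\big(p,\ z+\chi(z/\eta)(\tilde h-h)(p)\big).$$
Then $|T-\mathrm{id}|\le C\eta^2$ and $|DT-I|\le C\eta$. By (2.2), the field $(A-I)\nabla\phi$ of Lemma 2.1 is bounded by $C\eta^2$. It is supported in a ball of radius $C\eta$. Lemma 2.1 therefore gives the bound in (ii), as well as
$$
\|\nabla\tilde\phi-\nabla Q\|_{L^2(\{|X|\le C\eta,\ z<\tilde h\})}\le C\eta^{7/2}. \tag{5.1}
$$
All estimates are uniform in $t$.

*Step 2. The truncation.* Take $V$ from Lemma 4.3 for the slope $\eta$, normalized by $V(0)=0$. Let $\delta>0$ be small, with $\delta\|\nabla V\|_\infty\le\eta$, and put $R=\delta^{-2/(1-\lambda)}$. Then
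$$
R^{\lambda-1}=\delta^2,\qquad\delta\log R\to0\quad\text{as }\delta\to0. \tag{5.2}
$$
For $|a|\le2$, we define convex functions $k_a$ and $\tilde h_a$ by
$$
k_a(\eta a+\eta p)=K\eta^2+\eta^2|x|+\eta\delta R^{-1}V(Rp),\qquad\tilde h_a=\max\{h,k_a\}.
$$
Here $K$ depends only on $h$ and is so large that $k_a>h$ on the disc of radius $\eta$ around $\eta a$. Since $h\ge c|p|^2$ and $k_a$ has Lipschitz constant at most $2\eta$, Step 1 applies to $\tilde h_a$. The resulting bodies $\tilde\Omega^{t,a}$ are convex.

On $W_1$, let
$$
\tilde u(p,z)=\eta^{-2}\,\tilde\phi\big(\eta a+\eta p,\ K\eta^2+\eta z+\eta\delta R^{-1}V(Rp)\big).
$$
By (5.1), $\nabla\tilde u$ differs from $\nabla Q(\cdot+(a,0))$ by at most $C\eta$ in $L^2(W_1)$. As $\eta\to0$, the set $W_1$ tends to a half ball, and $\nabla P_3$ tends to $\nabla(x^2-z^2)$ in $L^2$. On the half ball, this gradient is orthogonal to constant fields and to $\nabla(xy)$. We obtain
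$$c_3(\tilde u;1)=\alpha_1+\tfrac12\alpha_2+o(1),$$
uniformly in $t$, $a$ and $\delta$. For small $\eta$, it is thus bounded below by a positive constant. We fix such an $\eta$. In Steps 3 and 4, constants may depend on $\eta$ and $V$.

*Step 3. Passage to the small scale.* The function $u(X)=R^{2\lambda}\tilde u(X/R)/c_3(\tilde u;1)$ satisfies
$$
\operatorname{div}(A_\delta\nabla u)=0\ \text{ in }W_R,\qquad c_3(u;R)=1,\qquad[\nabla u]_R\le CR^{2\lambda}.
$$
Write $c_i=c_i(u;1)$, $\beta=1+|c_1|+|c_2|$ and $M=\sup_{1\le r\le R}r^{-2\lambda}[\nabla u]_r$. We apply Lemma 4.1 with $F=(A_\delta-I)\nabla u$, for which $[F]_r\le C\delta Mr^{2\lambda}$. It gives
$$M\le C\beta+C\delta M(1+\log R).$$
By (5.2), $M\le C\beta$ for small $\delta$. Lemma 4.1 now yields, for $1\le r\le R$,
$$
|c_3-1|\le C\beta\delta(1+\log R),\qquad[\nabla(u-\Pi u)]_r\le C\delta^2r^{1+\lambda}+C\beta\delta\,r^{2\lambda}(1+\log r). \tag{5.3}
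$$
The function $\psi^\delta=(u-\Pi u)/\delta$ solves
$$
\operatorname{div}\big(A_\delta\nabla\psi^\delta+\delta^{-1}(A_\delta-I)\nabla\Pi u\big)=0. \tag{5.4}
$$
Let $\Sigma$ be the rectangle $\frac12\le s\le2$, $|y|\le1$ in the face $\theta=0$. After adding a constant to $u$, we infer from (5.3) and Lemma A.1 that
$$
u=c_1s^\lambda+c_2y+c_3s^{2\lambda}+\delta\psi^\delta\ \text{ on }\Sigma,\qquad\|\psi^\delta\|_{C^{0,\gamma}(\Sigma)}\le C\beta, \tag{5.5}
$$
for some $\gamma>0$.

*Step 4. For small $\delta$ and all $t,a$, the point $X_*$ does not minimize $u$ on $\Sigma$.* Suppose that it does along a sequence of parameters with $\delta\to0$. We pass to subsequences as needed.

If $\beta\to\infty$, then (5.3) and (5.5) show that $u/\beta$ converges uniformly on $\Sigma$ to $\gamma_1s^\lambda+\gamma_2y$, with $|\gamma_1|+|\gamma_2|=1$. This function has no interior minimizer. Hence $\beta$ is bounded, and $u$ converges to a function $\gamma_1s^\lambda+\gamma_2y+s^{2\lambda}$. Minimality at $X_*$ forces $\gamma_1=-2$ and $\gamma_2=0$. Thus $\Pi u\to P$.

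By (5.3) and (5.4), $\psi^\delta$ converges weakly to a solution of $\operatorname{div}(\nabla\psi+B_V\nabla P)=0$ in $W$ with $\Pi\psi=0$ and $[\nabla\psi]_r=O(r^{2\lambda}\log r)$. By Lemma 4.2, $\psi=\psi_V$ up to a constant. The convergence is uniform on $\Sigma$ by (5.5). Therefore
$$
0\le\ell(u)/\delta=\ell(\psi^\delta)\longrightarrow\ell(\psi_V)<0,
$$
a contradiction. We fix a small $\delta$. Then (iii) holds for $\tilde\Omega^{t,a}$, with $a_*=R^{-1}((1+\eta^2)^{-1/2},0)$.

*Step 5. Smoothing.* Let $\varrho_\kappa$ be a nonnegative mollifier of radius $\kappa$ in the variables $(a,p)$, and put
$$h_a=h+(1-\sqrt\kappa)\,\varrho_\kappa*(\tilde h_a-h).$$
Since $\tilde h_a$ is convex in $p$, we have $\nabla^2h_a\ge\sqrt\kappa\,\nabla^2h-C\kappa I>0$ for small $\kappa$. This proves (i), and (ii) follows from Step 1.

Suppose that (iii) fails along a sequence with $\kappa\to0$. A subsequence of the bodies converges to some $\tilde\Omega^{t,a}$. By Lemma 2.1(ii), property (iii) then fails for $\tilde\Omega^{t,a}$, contrary to Step 4. ∎

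### 5.2. Splitting of the Leading Edge

A unique minimizer would depend continuously on the position of the wedge. By a fixed point argument, it could not avoid the point in Lemma 5.1(iii).

**Theorem 5.2.** *Let $\Omega$ be regular, let $U$ be an open neighbourhood of $\mathrm{LE}(\Omega)$, and let $n\ge1$. There are regular shapes, arbitrarily $C^1$-close to $\Omega$ and equal to $\Omega$ outside $U$, whose leading edge consists of exactly $n$ points, all of which are nodes. In particular, for each $n$, such shapes are dense in $\mathcal K$.*

*Proof.* By Lemma 2.1(ii), the leading edge stays in $U$ under all sufficiently small modifications. We use induction on $n$.

By Lemma 3.2 with $k=0$ and $m=1$, a small perturbation makes every point of the leading edge a node. The leading edge is then finite, and Lemma 3.3 reduces it to one point.

Assume now that $\mathrm{LE}(\Omega)$ consists of the nodes $\omega_1,\dots,\omega_n$. Let $\Omega^t$, $|t|\le\epsilon$, be the family from Lemma 3.3; for $n=1$ the parameter $t$ is absent. After decreasing $\epsilon$, we find disjoint closed discs $\Delta_i\subset U$ around the $\omega_i$ and a constant $c>0$ such that, for all $t$,
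$$
f_{\Omega^t}\ge f_{\Omega^t}(\omega_i)+c\operatorname{dist}(\cdot,\omega_i)^2\ \text{ on }\Delta_i,\qquad f_{\Omega^t}\ge\min f_{\Omega^t}+c\ \text{ outside }\bigcup_i\Delta_i . \tag{5.6}
$$

We apply Lemma 5.1 at $\omega_1$. The resulting family has $(n-1)+2=n+1$ parameters. We perturb it according to Lemma 3.2 with $m=n+1$, identify the surfaces radially, and denote the new surface potentials by $f_{t,a}$. The parameter set is compact, and Lemma 5.1(iii) is a strict inequality for the surface potential. So (ii) and (iii) remain valid if the perturbation is small enough.

Define a continuous map $d=(d_2,\dots,d_n)$ by
$$d_i(t,a)=\min_{\Delta_i}f_{t,a}-\min_{\Delta_1}f_{t,a}.$$
For small $\eta$, Lemma 5.1(ii) and (5.6) have three consequences:

- $|d(t,a)-t|\le\epsilon$;
- the global minimum of $f_{t,a}$ is attained in $\bigcup_i\Delta_i$;
- every minimizer over $\Delta_1$ lies above a point $p$ with $|p|\le C\eta^{11/8}\le\eta/2$.

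For $(t,a)$ in the compact set $\{d=0\}$, each $\Delta_i$ therefore meets the leading edge.

Suppose that, for all these parameters, $\Delta_1$ contains only one point of the leading edge, lying above $p(t,a)$. Then $p$ is continuous on $\{d=0\}$. By Tietze's theorem, it extends continuously to all parameters with $|p|\le\eta/2$. The map
$$
(t,a)\longmapsto\big(t-d(t,a),\ p(t,a)/\eta-a_*\big)
$$
sends $\{|t|\le\epsilon\}\times\{|a|\le1\}$ into itself. By Brouwer's theorem, it has a fixed point. There $d=0$ and $p(t,a)=\eta(a+a_*)$, which contradicts Lemma 5.1(iii).

Hence some member of the family has at least $n+1$ points in its leading edge. By Lemma 3.2, all of them are nodes, so there are finitely many. Lemma 3.3 reduces their number to exactly $n+1$. Each modification was supported in $U$ and can be taken arbitrarily small in $C^1$. This completes the induction. The last assertion follows from the density of regular shapes. ∎

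### 5.3. Stability and Typical Shapes

The $C^1$ norm in Theorem 5.2 cannot be replaced by a stronger Hölder norm.

**Proposition 5.3.** *Let $0<\alpha<1$, and let the leading edge of the regular shape $\Omega$ be a single node. Then the leading edge of every regular shape sufficiently $C^{1,\alpha}$-close to $\Omega$ is a single point.*

*Proof.* By decreasing $\alpha$, we may assume that it is irrational. Consider shapes tending to $\Omega$ in $C^{1,\alpha}$. Their leading edges tend to the node. After flattening the boundary there, their potentials $u$ solve $\operatorname{div}(A\nabla u)=0$ in a half ball, with $A$ bounded in $C^{0,\alpha}$. By Lemmas 2.1 and A.1, the normalized $u$ are bounded in $C^{1,\alpha}$ and converge in $C^1$ to the smooth unperturbed potential $u_0$.

Put the origin at a point of the leading edge, so that $\nabla u(0)=0$. Assume that $|\nabla u|\le C|X|^\beta$, where $\beta<1$ is a multiple of $\alpha$. This holds for $\beta=\alpha$. Then
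$$\operatorname{div}(A(0)\nabla u+F)=0,\qquad|F|\le C|X|^{\alpha+\beta}.$$
We carry out the iteration of Lemma 4.1 in the half space and towards small radii. It gives a polynomial solution $q$ of the constant coefficient problem, of degree less than $1+\alpha+\beta$ and with bounded coefficients, such that $\nabla(u-q)$ has quadratic mean at most $Cr^{\alpha+\beta}$ on the half ball of radius $r$. Necessarily $\nabla q(0)=0$. The rescaled Schauder estimate for
$$\operatorname{div}\big(A\nabla(u-q)+(A-A(0))\nabla q\big)=0$$
gives $|\nabla(u-q)|\le C|X|^{\alpha+\beta}$.

As long as $\alpha+\beta<1$, the polynomial is constant, and we repeat the argument with $\alpha+\beta$ in place of $\beta$. After finitely many steps, we obtain a matrix $H$ with
$$|\nabla u(X)-HX|\le C|X|^{1+\gamma},$$
where $C$ and $\gamma>0$ are uniform. Comparison with $\nabla u_0$ on $|X|=r$ shows that $H$ differs from the Hessian of $u_0$ at the node by at most $Cr^\gamma+o(1)/r$. The tangential block of $H$ is therefore eventually uniformly positive definite. This excludes a second stagnation point on the surface within a fixed distance of the origin. ∎

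**Theorem 5.4.** *For all $\Omega$ in a residual subset of the Baire space $\mathcal K$, the surface potential has infinitely many strict local minimizers.*

*Proof.* It suffices to consider the open set of bodies that contain a given point in their interior. Fix a countable base of open discs in $S^2$. We call such a disc $O$ a *well* of $\Omega$ if $\inf_Of_\Omega<\min_{\partial O}f_\Omega$. By Lemma 2.1(ii), this is an open condition on $\Omega$. By Theorem 5.2, the bodies with $n$ disjoint wells form an open and dense set.

Fix $O$ and $j\in\mathbb N$. Among the bodies for which $O$ is a well, consider those for which the set of minimizers over $O$ has diameter at least $1/j$. They form a relatively closed set. This set has no interior point: after approximating by a regular shape, Lemma 3.2 turns the minimizers into finitely many nodes, and Lemma 3.1 allows us to make one of them the lowest.

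Outside a meagre set, a body thus has arbitrarily many disjoint wells, and each well contains exactly one minimizer. ∎

## 6. Friction Loss and Pareto Optimality

In this section, shapes are convex and of class $C^{2,\alpha}$, with $0<\alpha<1$. For a family $\mathcal O$ of shapes and objectives $J_1,\dots,J_l$, let $\mathcal Y\subset\mathbb R^l$ be the set of attained values, and let $\mathcal Y_N$ be the set of its nondominated points. As in [6], the Pareto front is *maximal* if $\mathcal Y_N=\mathrm{cl}(\mathcal Y)_N$. Besides $J_E$, we consider the modified loss
$$
\underline J_E(\Omega)=\min_{\omega\in\mathrm{LE}(\Omega)}J_E(\Omega;\{\omega\})\le J_E(\Omega).
$$
The two agree whenever the leading edge is a single point.

**Lemma 6.1.** *Let $\Omega_j\to\Omega$ in $C^{2,\alpha}$, and let stagnation points $\omega_j$ of $\Omega_j$ converge to $\omega$. Then $J_E(\Omega_j;\{\omega_j\})\to J_E(\Omega;\{\omega\})$. In particular, the minimum above is attained, and $\underline J_E$ is lower semicontinuous.*

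*Proof.* By Schauder estimates and Lemma 2.1, the surface potentials converge in $C^2$ modulo constants. Hence $|\nabla\phi_j|\le C\operatorname{dist}_{\Gamma_j}(\cdot,\omega_j)$, and the integrands in (2.3) are uniformly bounded. They converge at every point other than $\omega$, so dominated convergence applies. Lower semicontinuity follows because limits of points of $\mathrm{LE}(\Omega_j)$ belong to $\mathrm{LE}(\Omega)$. ∎

**Theorem 6.2.** *Let $\Omega$ be a regular shape whose leading edge consists of $n\ge2$ nodes. Such shapes are dense in $\mathcal K$.*

*(i) The friction loss is not lower semicontinuous at $\Omega$, even under $C^\infty$ convergence of regular shapes. More precisely,*
$$\liminf_{\Omega'\to\Omega}J_E(\Omega')=\underline J_E(\Omega)<J_E(\Omega).$$

*(ii) In the uniform stream, every $C^\infty$ neighbourhood of $\Omega$ contains a compact family $\mathcal O$ of regular shapes on which $J_E$ has no minimizer. For $J_1=J_E$ and any further objectives that are bounded on $\mathcal O$, the Pareto front is not maximal.*

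*Proof.* Density is Theorem 5.2. Let $\omega_1$ attain the minimum in $\underline J_E(\Omega)$. We have $\operatorname{dist}_\Gamma(\cdot,\mathrm{LE}(\Omega))\le\operatorname{dist}_\Gamma(\cdot,\omega_1)$. In a punctured neighbourhood of a second node, this inequality is strict and $\nabla\phi\ne0$. Thus $\underline J_E(\Omega)<J_E(\Omega)$.

By Lemma 3.3, there are regular $\Omega_j\to\Omega$ in $C^\infty$ with $\mathrm{LE}(\Omega_j)=\{\omega_1\}$. Lemma 6.1 gives $J_E(\Omega_j)\to\underline J_E(\Omega)$. No sequence has a smaller limit, because $J_E\ge\underline J_E$ and $\underline J_E$ is lower semicontinuous. This proves (i).

In the uniform stream, $J_E(\tau\Omega_j)=\tau^{3/2}J_E(\Omega_j)$. We can therefore choose $\tau_j\to1$ with $J_E(\tau_j\Omega_j)=\underline J_E(\Omega)+1/j$. Let $\mathcal O$ consist of $\Omega$ and the $\tau_j\Omega_j$ with $j$ large. This family is compact, and the infimum $\underline J_E(\Omega)$ of $J_E$ is not attained on it. The lexicographic minimum of the compact set $\mathrm{cl}(\mathcal Y)$ is nondominated and has first coordinate $\underline J_E(\Omega)$. Hence it does not belong to $\mathcal Y$. ∎

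**Corollary 6.3.** *Let $\mathcal O$ be a nonempty family of shapes that is compact in $C^{2,\alpha}$, in a shroud or in the uniform stream. Let $J_1=\underline J_E$, and let $J_2,\dots,J_l$ be lower semicontinuous on $\mathcal O$. Then Pareto optimal shapes exist and the Pareto front is maximal, without any assumption on the leading edge.*

*Proof.* Combine Lemma 6.1 with Theorem A.3. ∎

## 7. Conclusions

We have shown that convexity places no bound on the number of leading edges in a three dimensional potential flow. A single nondegenerate leading edge is stable under $C^{1,\alpha}$-small deformations, but a $C^1$-small convex deformation can split it into any number of nodes at the same potential. At the resulting shapes the friction loss jumps upwards, so the existence theory of [6] does not extend directly to a leading edge determined by the flow. Measuring the distance from the most favourable point of the leading edge removes this obstacle.

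The construction is qualitative. The nodes lie close together, the curvature near them is large, and we have no lower bound for the jump of the loss. It would be of interest to find explicit curvature bounds that guarantee a single leading edge, and to decide whether convex bodies of revolution have a single one at every angle of attack.

## Appendix A. Auxiliary Results

**Lemma A.1 (Local Estimates).** *Let $A$ be bounded, measurable and uniformly elliptic, and let $\operatorname{div}(A\nabla w+F)=0$ in a relatively open part of the closure of a Lipschitz domain in $\mathbb R^3$. On compact subsets of this part, for some $\gamma>0$,*
$$\|w\|_{C^{0,\gamma}}\le C(\|w\|_{L^2}+\|F\|_{L^4}).$$
*If the boundary is flat and $A,F\in C^{0,\alpha}$, then also $\|w\|_{C^{1,\alpha}}\le C(\|w\|_{L^2}+\|F\|_{C^{0,\alpha}})$. The norms on the right are taken over the whole part.*

The first estimate is [5, Theorem 8.24] after flattening and even reflection. For the second, see [11].

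**Lemma A.2 (Hadamard Formula).** *For regular shapes, the surface potential, modulo constants, depends smoothly on the radial function. Let $N$ be the Neumann function of $G$, and let $b_n$ be the component of the displacement $b(\omega)\omega$ along the outer normal of $\Omega$. For $X\in\Gamma$ outside the support of $b$, up to an additive constant,*
$$
\dot f_b(X)=\int_\Gamma b_n\,\nabla_\Gamma\phi\cdot\nabla_\Gamma N(X,\cdot)\,dA .
$$
*On $\Gamma\times\Gamma$, the function $N$ is smooth off the diagonal. For each $k\ge0$, the tangential derivatives of order $k$ of $N(X,Y)-(2\pi|X-Y|)^{-1}$ are $o(|X-Y|^{-k-1})$ near the diagonal.*

For the first part, see [7, 17]. The second holds because the Neumann-to-Dirichlet map is a classical pseudodifferential operator with principal symbol $|\xi|^{-1}$; see [18, Chapter 7].

**Theorem A.3 ([6, Subsection 3.1]).** *If the admissible shapes, together with their states, form a nonempty sequentially compact set, and if all objectives are lower semicontinuous, then a Pareto optimal shape exists and $\mathcal Y_N=\mathrm{cl}(\mathcal Y)_N$.*
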